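# Convergence, Error Rate and Edge Selection of Adaptive Noisy Data Augmentation for Undirected Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaPtive Noisy Data Augmentation (PANDA) regularizes the nodewise regressions of a graph with $p$ nodes. It repeatedly appends $n_e$ noise rows whose variance depends on the average of the last $m$ estimates. The existing convergence theorem concerns an idealized loss function on a compact set, with $p$ fixed. We prove convergence of the iterates themselves for generalized linear models with lasso, adaptive lasso, elastic net or convex bridge noise. No compactness, rank or uniqueness assumption is needed, only an easily constructed starting value. For lasso noise and fixed $m$, it suffices that $n_e$ exceed $p$ by logarithmic factors. At a nondegenerate solution, the excess penalized loss is $O\{p/(mn_e)+p^2/n_e^2\}$, the estimate is asymptotically normal, and thresholding recovers the support of the penalized estimator exactly. For Gaussian nodes, a lower bound matches this rate up to one logarithmic factor, and up to a constant when $p$ or $m$ is bounded. In particular, $n_e/p\to\infty$ is necessary, and increasing $m$ cannot replace increasing $n_e$.

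**Keywords:** generalized linear model, inversion bias, lasso, neighborhood selection, noise augmentation

## 1 Introduction

### 1.1 Noise augmentation

A regression can be penalized by appending artificial rows to its data. Li, Liu and Liu (2018) developed this idea into PANDA, a method for constructing undirected graphical models. Each node is regressed on the others after $n_e$ Gaussian rows have been appended. The noise variance is then updated from a moving average of $m$ estimates, and the step is repeated. Only software for unpenalized generalized linear models (GLMs) is required.

Their main result, Theorem 1, fixes the data and restricts the parameter to a compact set. It states that the noise-augmented loss is asymptotically normal at each parameter value. It also states that the loss and its minimizer converge almost surely as either $n_e\to\infty$ or $m\to\infty$. Li and Liu (2022) give the corresponding results for a single GLM. To our knowledge, these are the strongest convergence results available for PANDA.

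In that theorem, the noise variance is evaluated at the argument of the loss. The algorithm instead evaluates it at an earlier, random estimate. The theorem therefore leaves open whether the iterates converge, how accurate they are, how $n_e$ must grow with $p$, and which edges are selected.

### 1.2 Reweighted and stochastic algorithms

With infinitely many noise rows, a PANDA step becomes the local quadratic approximation of Fan and Li (2001). This is a majorization–minimization step (Hunter and Li, 2005). LeJeune et al. (2021) establish a similar correspondence for adaptive dropout.

A zero coefficient stays zero under this step, so it has many non-optimal fixed points. Convergence proofs usually smooth the weights (Daubechies et al., 2010; Kümmerle et al., 2021). Rajaratnam et al. (2016) treat the deterministic unsmoothed iteration for the least squares lasso.

General theory for Monte Carlo EM and stochastic majorization gives convergence to stationary points under smoothness conditions (Fort and Moulines, 2003; Mairal, 2013). The classical theorem on avoiding unstable points requires noise that is nondegenerate at those points (Pemantle, 1990). These results do not apply to lasso-type PANDA, because its weights are singular at zero and the randomness in a coefficient vanishes with the coefficient.

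Averaging inverses of random Gram matrices is known to leave an inversion bias (Wang et al., 2018; Dereziński et al., 2021). That effect underlies our lower bound, which shows that it survives the adaptive updating.

### 1.3 Our contributions

1. For the loss studied by Li, Liu and Liu (2018), we give a uniform finite-sample error bound without compactness (Proposition 1).
2. We prove that the iterates approach the set of global minimizers for an arbitrary design, with $n_e$ nearly linear in $p$ for lasso noise (Theorem 1).
3. At a nondegenerate solution, we obtain a joint rate in $p$, $n_e$ and $m$, a central limit theorem for the estimate, and exact edge selection (Theorem 2).
4. For Gaussian nodes, we prove a lower bound for all $n_e$ and $m$ (Theorem 3). The two regimes of the earlier theorem have the same limit for the idealized loss, but not for the algorithm.

Section 2 defines the algorithm and its limiting objective. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

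## 2 Methodology

### 2.1 Neighborhood selection via PANDA

The nodewise regressions run separately, so we fix one outcome node. Let $y\in\mathbb R^n$ be its observations, with mean $\bar y$. Let $X$, with rows $X_i$, contain the other $d=p-1$ nodes. All probabilities are conditional on the data.

Let $\varphi(s;y_i)\ge0$ be the loss of one observation at linear predictor $s$. We assume that $\varphi(\cdot;y_i)$ and $\varphi(\cdot;\bar y)$ are convex and $C^4$. We also assume that $\varphi(\cdot;\bar y)$ has a minimizer $\theta_0^*$ with $c_0=\varphi''(\theta_0^*;\bar y)>0$. This covers non-constant Gaussian and Bernoulli nodes, as well as Poisson, exponential and negative binomial nodes with the log link. For Gaussian nodes, $y$ is centered and $\varphi(s;y_i)=(y_i-s)^2$.

The noise in column $k$ has variance $\lambda/w(|\theta_k|)$, where
$$
w(s)=s^\gamma\quad(0\le\gamma\le1)\qquad\text{or}\qquad w(s)=\frac{s}{1+\nu s}\quad(\nu\ge0).
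$$
These are the convex bridge and elastic net noises, and both include the lasso. Adaptive lasso noise reduces to lasso noise by rescaling the columns. The tuning parameter $\Lambda=\lambda n_e$ is held fixed.

Starting from $\bar\theta^0$, iteration $t\ge1$ of PANDA has three steps.

1. Append $n_e$ rows with outcome $\bar y$ and independent covariates $N(0,\lambda/w(|\bar\theta_k^{t-1}|))$.
2. Fit the unpenalized GLM, and call its slope vector $\hat\theta^t$.
3. Set $\bar\theta^t=\hat\theta^t$ if $t\le m$, and $\bar\theta^t=m^{-1}\sum_{j=0}^{m-1}\hat\theta^{t-j}$ otherwise.

The results also hold when the intercept of a Gaussian node is omitted; one deletes the coordinate $u_0$ below.

Define
$$
L(\beta,\theta)=\frac1{c_0\Lambda}\sum_{i=1}^n\varphi(\theta_0^*+\beta+X_i\theta;y_i),\qquad
b(s)=\frac{\varphi(\theta_0^*+s;\bar y)-\varphi(\theta_0^*;\bar y)}{c_0}.
$$
For a current average $x$, put $D=\operatorname{diag}\{w(|x_k|)\}$. Write $\beta=\sqrt\lambda u_0$, $\theta=D^{1/2}u$ and $\tilde u=(u_0,u)$. Step 2 then minimizes
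$$
Q(\tilde u)=L(\sqrt\lambda u_0,D^{1/2}u)+G(\tilde u),\qquad
G(\tilde u)=\frac1\Lambda\sum_{i=1}^{n_e}b\big(\sqrt\lambda(u_0+z_i^Tu)\big),\tag{1}
$$
where the $z_i$ are independent $N(0,I_d)$ vectors. Equation (1) also defines the step when a weight is zero. If the minimizer is not unique, any measurable choice is allowed.

### 2.2 Limiting objective and starting value

Let $\rho(s)=\int_0^s v/w(v)\,dv$, and set
$$
F(\theta)=L(0,\theta)+\sum_k\rho(|\theta_k|),\qquad \Delta=F-\min F,\qquad g(\theta)=-\nabla_\theta L(0,\theta).
$$
The function $F$ is convex and coercive. We show that it is the objective minimized by the iterates.

This objective differs from the expected augmented loss. For a Gaussian node with lasso noise, $F$ is proportional to $\|y-X\theta\|^2+2\Lambda\|\theta\|_1$, whereas the expected loss has penalty $\Lambda\|\theta\|_1$. The factor two is the usual one in quadratic majorization. In addition, the noise rows hold the limiting intercept at $\theta_0^*$.

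Fix $\kappa\in(0,1]$.

**Condition (S).** All coordinates of $\bar\theta^0$ are nonzero. Either $F(\bar\theta^0)\le F(0)-2\kappa$, or $0$ minimizes $F$ and $F(\bar\theta^0)\le1/\kappa$.

**Remark 1 (starting values).** Condition (S) can be met for every data set, for some $\kappa$. Zero minimizes $F$ exactly when $|g_k(0)|\le\rho'(0)$ for all $k$. If this inequality fails for some $k$, minimize $F$ in that coordinate alone and give the other coordinates small nonzero values.

**Remark 2 (constants).** Positive constants $c,C$ depend only on $\varphi,y,\Lambda,w,\kappa$ and a bound on $\max_{i,k}|X_{ik}|$. They do not depend on $n_e$, $m$ or the iteration count. For lasso and elastic net noise they also do not depend on $d$. For bridge noise with $\gamma<1$, dependence on $d$ is allowed.

Let $T\ge m$ be the number of iterations. Throughout, $\ell$ is any number with
$$
e^\ell\ge\max\Big\{(n_eT)^2,\ 1/\min_k|\bar\theta_k^0|\Big\}.
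$$

## 3 Theoretical Properties of PANDA

### 3.1 Uniform convergence of the noise-augmented loss

In this subsection only, the noise may have any covariance $V(\theta)$, including those for nonconvex and group penalties. Put $u(\theta)=\{V(\theta)/\lambda\}^{1/2}\theta$, with $u(0)=0$. Up to normalization, the loss of Li, Liu and Liu (2018) and its quadratic-penalty counterpart are
$$
\bar l(\beta,\theta)=L(\beta,\theta)+\frac1m\sum_{j=1}^mG_j\big(\beta/\sqrt\lambda,u(\theta)\big),\qquad
l^\circ(\beta,\theta)=L(\beta,\theta)+\frac{\beta^2}{2\lambda}+\frac{\|u(\theta)\|^2}2,
$$
where the $G_j$ are independent copies of $G$.

**Proposition 1 (uniform approximation without compactness).** *Suppose $n_e\ge C(d+\ell)$. With probability at least $1-e^{-\ell}$,*
$$
|\bar l-l^\circ|\le C\sqrt{(d+\ell)/n_e}
$$
*wherever either function is at most $F(0)$. Consequently, every minimizer of $\bar l$ minimizes $l^\circ$ up to twice this error. For Gaussian nodes, $n_e$ may be replaced by $mn_e$ in both the condition and the bound.*

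The proof is in Appendix A. The remaining results concern the algorithm.

### 3.2 Almost sure convergence of the iterates

**Theorem 1 (convergence for an arbitrary design).** *Assume (S). For every $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. If*
$$
n_e\ge C_\varepsilon m^3\ell^2(d+\ell),
$$
*then, with probability at least $1-e^{-\ell}$,*
$$
\Delta(\bar\theta^t)\le\varepsilon\qquad\text{for all }\ C_\varepsilon m^3\ell^2\le t\le T.
$$
*In particular, fix the data, $m$, $\bar\theta^0$ and $A>0$. If $n_e\to\infty$ and $t=t(n_e)$ satisfies $\log^3n_e\le t\le n_e^A$, then the distance from $\bar\theta^t$ to $\arg\min F$ tends to zero almost surely.*

The proof is in Appendix B. The theorem allows $p>n$, exact collinearity and multiple minimizers.

The proof uses the noise in place of smoothing. The noise keeps each coefficient at size at least of order $1/(m^2n_e)$ for a positive fraction of the iterations. A coefficient that violates its optimality condition eventually grows geometrically from this level. Thus the iterates cannot remain near a non-optimal fixed point.

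### 3.3 Error rate, asymptotic distribution and edge selection

For sharper conclusions we use the usual nondegeneracy condition.

**Condition (N).** A minimizer $\theta^*$ of $F$, with support $S$, satisfies
$$
|\theta_k^*|\ge\kappa\ \ (k\in S),\qquad |g_k(\theta^*)|\le\rho'(0)-\kappa\ \ (k\notin S),\qquad \nabla^2_{SS}F(\theta^*)\succeq\kappa I.
$$
For bridge noise with $\gamma<1$, this requires full support.

Evaluate $D$, $g$ and the Hessians at $\theta^*$, and define
$$
K=\nabla_{SS}^2L+D_S^{-1},\qquad J=I-K^{-1}\nabla_{SS}^2F,\qquad
\Gamma=K^{-1}\big\{(g_S^T\theta_S^*)D_S^{-1}+g_Sg_S^T\big\}K^{-1}.
$$
We measure the error by
$$
R_t=\max_{t-m-\ell\le s\le t}\mathrm E\big[\Delta(\bar\theta^s)\wedge1\big].
$$

**Theorem 2 (rate, limit law and support).** *Assume (S) and (N). Suppose $n_e\ge C\ell^8(d+\ell)$ and $Cm\ell^6\le t\le T$, with any $m\ge1$.*

*1) The error satisfies*
$$
R_t\le C\Big(\frac d{mn_e}+\frac{d^2}{n_e^2}\Big).
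$$
*If $S\ne\emptyset$, then also $R_t\ge c(d-|S|)/\{mn_e\min(m,\ell)\}$.*

*2) Fix the data, $m$, $\bar\theta^0$ and $A>0$. If $n_e\to\infty$ and $\log^7n_e\le t\le n_e^A$, then $\bar\theta^t_{S^c}=O_P(1/n_e)$ and*
$$
\sqrt{n_e}\,(\bar\theta_S^t-\theta_S^*)\overset d\longrightarrow N(0,\Sigma_m).
$$
*Here, with $\phi=\phi(\omega)=m^{-1}\sum_{j=1}^me^{-\mathrm ij\omega}$,*
$$
\Sigma_m=\frac1{2\pi}\int_{-\pi}^{\pi}|\phi|^2(I-\phi J)^{-1}\Gamma(I-\bar\phi J^T)^{-1}\,d\omega.
$$

*3) With probability at least $1-e^{-\ell}$, the following hold throughout iterations $t,\dots,T$. Each coordinate of $\bar\theta$ in $S$ has the sign of $\theta_k^*$ and magnitude at least $\kappa/2$. Each coordinate outside $S$ has magnitude at most $C\ell/(mn_e)$. If $S\ne\emptyset$, each coordinate outside $S$ also takes both signs in any $Cm^2\ell$ consecutive iterations.*

The proof is in Appendix C.

Part 3 justifies the published thresholding rules. Li, Liu and Liu (2018) store $r$ successive averages. They delete a coefficient when the product of its largest and smallest stored values lies in $(-\tau_0,0)$. For $S\ne\emptyset$, this rule selects exactly $S$ whenever
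$$
r\ge Cm^2\ell\qquad\text{and}\qquad\tau_0>\{C\ell/(mn_e)\}^2.
$$
Li and Liu (2022) threshold the magnitude instead. Their rule selects $S$, even when $S$ is empty, whenever $C\ell/(mn_e)<\tau_0<\kappa/2$.

If these conditions hold at every node, PANDA returns exactly the penalized neighborhood selection graph with probability at least $1-pe^{-\ell}$.

### 3.4 The roles of $n_e$ and $m$

**Theorem 3 (lower bound for Gaussian nodes).** *Suppose the node is Gaussian and $\Delta(0)\ge2\kappa$. For every starting value, all $n_e,m\ge1$ and every $t>m$,*
$$
\max_{t-m\le s\le t}\mathrm E\big[\Delta(\bar\theta^s)\wedge1\big]\ge c\Big\{\frac1{mn_e}+\min\Big(1,\frac{d^2}{n_e^2}\Big)\Big\}.
$$

The proof is in Appendix D. We note two consequences for lasso and elastic net noise.

First, no value of $m$ removes the error at fixed $n_e$. Convergence requires $n_e/p\to\infty$. The condition $n+n_e>p$, which makes each regression solvable, is therefore insufficient.

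Second, under the conditions of Theorem 2, a Gaussian node with $S\ne\emptyset$ satisfies
$$
c\Big(\frac{d}{mn_e\min(d,m,\ell)}+\frac{d^2}{n_e^2}\Big)\le R_t\le C\Big(\frac d{mn_e}+\frac{d^2}{n_e^2}\Big).
$$
Here we used $|S|\le\|\theta^*\|_1/\kappa\le C$. Enlarging $m$ beyond order $n_e/p$ thus brings no further improvement in the rate.

## 4 Discussion

These results extend the convergence theory of PANDA from an idealized loss to the estimates and graph that the algorithm returns. Averaging reduces the random error and the size of the inactive coefficients. A bias remains, and it is controlled by $p/n_e$.

The results have several limits. Theorems 1 and 2 concern convex, separable penalties and require (S). Their horizon is finite, although for fixed data, $m$ and starting value it may be as long as $\exp(n_e^{1/10})$. The constants may depend on $n$, and we have not optimized the powers of $m$ and $\ell$. Finally, the limit law describes the error caused by augmentation for the observed data; it does not describe sampling error.

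# Appendix

Write $N=n_e$ and $\eta=\sqrt{(d+\ell)/N}$. Unmarked norms are Euclidean or operator norms, and vector $O(\cdot)$ terms refer to the Euclidean norm. In Appendices A–C, the hypotheses allow us to take $\eta$ small and $\ell$ large.

## A Proof of Proposition 1

Let $Z$ have rows $z_i^T$, and let $\tilde Z$ have rows $\tilde z_i^T=(1,z_i^T)$. Put $W=Z^TZ/N$ and $\tilde W=\tilde Z^T\tilde Z/N$.

We use two standard Gaussian bounds (see Vershynin, 2018). With probability at least $1-2e^{-s}$,
$$
\|W-I\|\le C\big\{\sqrt{(d+s)/N}+(d+s)/N\big\}.
$$
Also, $\Pr(\|z\|>\sqrt d+s)\le e^{-s^2/2}$ for $z\sim N(0,I_d)$. Apply the latter to each $z_i$ and to $N^{-1/2}\sum_i z_i$. For an absolute constant $C_0$, the event
$$
\mathcal G=\Big\{\|\tilde W-I\|\le C_0\eta,\ \ \max_i\|\tilde z_i\|\le C_0\eta\sqrt N\Big\}
$$
then has probability at least $1-e^{-10\ell}$.

Let $r_0^2=4F(0)+1$ and $\mathcal B=\{\|\tilde u\|\le2r_0\}$. We have
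$$
\nabla^2G(\tilde u)=\frac1N\sum_i b''(s_i)\tilde z_i\tilde z_i^T,\qquad s_i=\sqrt\lambda\,\tilde z_i^T\tilde u.
$$
On $\mathcal G$, $|s_i|\le C\eta$ throughout $\mathcal B$. Since $b''(0)=1$,
$$
\sup_{\mathcal B}\|\nabla^2G-I\|\le C\eta\le\tfrac12.\tag{A.1}
$$
Both $G$ and its gradient vanish at zero. Hence $|G-\|\tilde u\|^2/2|\le C\eta$ and $G\ge\|\tilde u\|^2/4$ on $\mathcal B$. By convexity,
$$
G(\tilde u)>F(0)\qquad\text{whenever }\|\tilde u\|\ge r_0.\tag{A.2}
$$

Suppose all $m$ noise matrices satisfy $\mathcal G$. Since $L\ge0$, every point at which $\bar l$ or $l^\circ$ is at most $F(0)$ has $\|(\beta/\sqrt\lambda,u(\theta))\|\le r_0$. The uniform bound follows. Both losses equal $F(0)$ at zero, which gives the assertion about minimizers.

For Gaussian nodes, $G=\tilde u^T\tilde W\tilde u/2$, so the $m$ matrices can be pooled into one with $mN$ rows. ∎

## B Proof of Theorem 1

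### B.1 One iteration

Let $\mathcal S=\{x:F(x)\le F(\bar\theta^0)+\kappa\}$, and write $w_k=w(|x_k|)$. The functions $w$ and $\rho'$ are continuous and nondecreasing, and $s=w(s)\rho'(s)$. On $\mathcal S$,
$$
\|x\|_1+\sum_kw_k\le C,\qquad w_k\ge c|x_k|,\qquad\|D^{1/2}u\|_1\le C\|u\|.
$$
For lasso and elastic net noise, the first bound follows from $w(s)\le s\le\rho(s)$ and does not involve $d$. The last bound is the Cauchy–Schwarz inequality.

Thus all linear predictors are bounded when $x\in\mathcal S$ and $\tilde u\in\mathcal B$. The first term of $Q$ has bounded derivatives up to order three there. On bounded $\ell_1$ balls, each $g_k$ is bounded and Lipschitz in the $\ell_1$ norm. On $\mathcal G$, the minimizer of $Q$ has norm at most $r_0$ by (A.2), and
$$
\tfrac12I\preceq\nabla^2Q\preceq C_*I\quad\text{on }\mathcal B\tag{B.1}
$$
for a constant $C_*$.

The noiseless step is defined by
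$$
Q^\circ(u)=L(0,D^{1/2}u)+\tfrac12\|u\|^2,\qquad u^\circ=\arg\min Q^\circ,\qquad\Psi(x)=D^{1/2}u^\circ.
$$
Let $u^x=D^{-1/2}x$, with zero entries where $w_k=0$. Concavity of $s\mapsto\rho(\sqrt s)$ gives the standard majorization inequality
$$
F(D^{1/2}u)-F(x)\le Q^\circ(u)-Q^\circ(u^x).\tag{B.2}
$$
In particular, $F(\Psi(x))\le F(x)$ for every $x$. If $F(x)\le F(0)-\kappa$, convexity gives $\kappa\le L(0,0)-L(0,\Psi(x))\le g(0)^TD^{1/2}u^\circ$. Therefore
$$
\|u^\circ\|\ge c\qquad\text{whenever }F(x)\le F(0)-\kappa.\tag{B.3}
$$

**Lemma 1.** *Let $x\in\mathcal S$, let $\tilde u=(u_0,u)$ minimize $Q$, and put $\hat\theta=D^{1/2}u$.*

*(a) On $\mathcal G$, we have $\|\tilde u-(0,u^\circ)\|\le C\eta$ and*
$$
F(\hat\theta)\le F(x)-c\|\hat\theta-x\|_1^2+C\eta^2.
$$

*(b) On $\mathcal G$, every $v\in\mathbb R^d$ satisfies*
$$
F(x)-F(v)\le\|v\|_1\max_k\{|g_k(x)|-\rho'(|x_k|)\}_++C(\|\hat\theta-x\|_1+\eta).
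$$

*(c) For each $k$ there is a symmetric random variable $\zeta_k$, zero outside $\mathcal G$, with $\mathrm Ee^{s\zeta_k}\le e^{Cs^2/N}$ for all $s$, such that on $\mathcal G$*
$$
\hat\theta_k=w_k\{g_k(\hat\theta)+O(\eta)\}+\sqrt{w_k}\,\zeta_k.
$$

*(d) If $F(x)\le F(0)-\kappa$, then $\Pr(\mathcal G,\ u_k\in\mathcal I)\le C\sqrt N\,|\mathcal I|$ for every interval $\mathcal I$ and every $k\ge1$.*

*Proof.* (a) The equation $\nabla Q(\tilde u)=0$, the bound (A.1) and $\sqrt\lambda\le C\eta$ give
$$
u_0=O(\eta),\qquad u=D^{1/2}g(\hat\theta)+O(\eta).\tag{B.4}
$$
Thus $\|\nabla Q^\circ(u)\|\le C\eta$. Since $Q^\circ$ is 1-strongly convex, $\|u-u^\circ\|\le C\eta$ and
$$
Q^\circ(u^x)\ge Q^\circ(u)+\tfrac14\|u-u^x\|^2-C\eta^2.
$$
Now apply (B.2) and $\|\hat\theta-x\|_1\le C\|u-u^x\|$.

(b) Write $\rho_k'=\rho'(|x_k|)$. Convexity of $L$ and $\rho$, together with $|x_k|=w_k\rho_k'$, gives
$$
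F(x)-F(v)\le\sum_k|v_k|\{|g_k(x)|-\rho_k'\}+\sum_k\operatorname{sgn}(x_k)\rho_k'\{x_k-w_kg_k(x)\}.
$$
The last sum is at most $C\|x-Dg(x)\|_1$. By (B.4) and the Lipschitz bound on $g$, this is at most $C(\|\hat\theta-x\|_1+\eta)$.

(c) We leave out one predictor, in the spirit of El Karoui et al. (2013). Let $Q^{[k]}$ be $Q$ with $w_k$ replaced by zero. On $\mathcal G$, let $v$ be its minimizer and set $\zeta_k=v_k$. Changing the sign of column $k$ of $Z$ preserves $\mathcal G$ and changes the sign of $v_k$. Hence $\zeta_k$ is symmetric.

On $\mathcal B$, we have $\|\nabla Q-\nabla Q^{[k]}\|\le C\sqrt{w_k}$. Strong convexity gives $\|\tilde u-v\|\le C\sqrt{w_k}$. The two optimality equations in coordinate $k$ are
$$
\partial_kG(\tilde u)=\sqrt{w_k}\{g_k(\hat\theta)+O(\eta)\},\qquad\partial_kG(v)=0.
$$
By (A.1), the difference of their left sides is $u_k-v_k+O(\eta\sqrt{w_k})$. This proves the decomposition.

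For the tail bound, let $v'$ minimize $Q^{[k]}$ subject to $v'_k=0$. It exists almost surely because $b$ is coercive and $N>d$. It can be chosen as a function of the other columns. With $s_i=\sqrt\lambda\,\tilde z_i^Tv'$,
$$
\nabla Q^{[k]}(v')=\omega e_k,\qquad\omega=(\Lambda N)^{-1/2}\sum_ib'(s_i)z_{ik},
$$
where $e_k$ is the $k$th coordinate vector.

Comparison with zero gives $\sum_ib(s_i)\le\Lambda F(0)$. On the compact set $\{b\le\Lambda F(0)\}$, we have $(b')^2\le Cb$. Given the other columns, $\omega$ is therefore centered Gaussian with variance at most $C/N$. Strong convexity gives $|\zeta_k|\le2|\omega|$, so
$$
\mathrm Ee^{s\zeta_k}=\mathrm E\cosh(s\zeta_k)\le\mathrm E\cosh(2s\omega)\le e^{Cs^2/N}.
$$

(d) Identify $u^\circ$ with $(0,u^\circ)$, and let $u^\circ_{-k}$ be this vector with coordinate $k$ set to zero. Choose
$$
h=e_k\ \text{ if }4C_*|u_k^\circ|\ge\|u^\circ_{-k}\|,\qquad h=u^\circ_{-k}/\|u^\circ_{-k}\|\ \text{ otherwise}.
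$$
Every symmetric $H$ with $I/2\preceq H\preceq C_*I$ satisfies
$$
\big|e_k^TH^{-1}(u_k^\circ h+e_kh^Tu^\circ)\big|\ge c.\tag{B.5}
$$
Indeed, the left side is at least $2|u_k^\circ|/C_*$ in the first case and at least $\|u_{-k}^\circ\|/C_*-2|u_k^\circ|$ in the second. Both are bounded below by (B.3).

Consider two matrices in $\mathcal G$ related by $\tilde Z'=\tilde ZB$, where $B=I+\epsilon he_k^T$. In the first case, require $\epsilon>-1$. Comparing $h^T\tilde We_k$ for the two matrices shows that $|\epsilon|\le C\eta$.

Let $Q'$ and $\tilde u'$ correspond to $\tilde Z'$. Its noise loss is $G(B\,\cdot)$. By (A.1) and part (a),
$$
\nabla Q'(\tilde u)=B^T\nabla G(B\tilde u)-\nabla G(\tilde u)
=\epsilon(u_k^\circ h+e_kh^Tu^\circ)+O(\eta|\epsilon|).
$$
The left side equals $H(\tilde u-\tilde u')$ for an averaged Hessian satisfying (B.1). Hence (B.5) gives $|u_k-u'_k|\ge c|\epsilon|$. The two noise matrices differ only in column $k$, by a vector of length at most $2\sqrt N|\epsilon|$.

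In the first case, condition on the other columns and on the direction of column $k$. In the second, condition on the other columns and on the component of column $k$ orthogonal to $\tilde Zh$. One scalar remains, with a $\chi_N$ or a standard normal distribution, respectively. Both densities are bounded by an absolute constant. The values of this scalar for which $\mathcal G$ holds and $u_k\in\mathcal I$ form a set of diameter at most $C\sqrt N|\mathcal I|$. ∎

### B.2 One coordinate over many iterations

For a coordinate $k$, abbreviate $x_s=\bar\theta_k^s$, $\theta_s=\hat\theta_k^s$ and $w_s=w(|x_s|)$. Let $\zeta_{s+1}$ be the variable in Lemma 1(c) for iteration $s+1$, set to zero if $\bar\theta^s\notin\mathcal S$. For integers $i<j$, put
$$
\tau[i,j)=\sum_{s=i}^{j-1}w_s,\qquad M[i,j)=\sum_{s=i}^{j-1}\sqrt{w_s}\,\zeta_{s+1},\qquad\epsilon_0=\frac1{m^2N}.
$$

**Lemma 2.** *Fix $\delta\in(0,1)$. With probability at least $1-e^{-2\ell}$, all $T$ noise matrices satisfy $\mathcal G$, and the following hold for all $k$ and $0\le i<j\le T$.*

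*(a) $|M[i,j)|\le\delta\tau[i,j)+B_\delta$, where $B_\delta=C\ell/(\delta N)\ge1/N$.*

*(b) Suppose $F(\bar\theta^0)\le F(0)-2\kappa$, $\bar\theta^s\in\mathcal S$ for all $s<j$, and $j-i\ge\ell$. Then*
$$
\sum_{s=i}^{j-1}\min(|x_s|,\epsilon_0)\ge c(j-i)\epsilon_0.
$$
*In particular, $\tau[i,j)\ge c(j-i)\epsilon_0$.*

*Proof.* For fixed $i$, Lemma 1(c) shows that $\exp\{\pm\mu M[i,j)-C\mu^2\tau[i,j)/N\}$ is a supermartingale in $j$. Take $\mu=\delta N/C$. Markov's inequality gives (a), with failure probability at most $e^{-10\ell}$ for each $(i,j,k)$.

For (b), let $\chi_s=|x_s|/\epsilon_0$. Define $E_{s+1}=\log_+(\sqrt{\chi_s}/\chi_{s+1})$ when $\bar\theta^s\in\mathcal S$, $\chi_s>0$ and the next noise matrix satisfies $\mathcal G$. Otherwise set $E_{s+1}=0$.

Given the past, $x_{s+1}$ is an affine function of $u_k$ with slope at least $c\sqrt{|x_s|}/m$. Lemma 1(d) therefore gives
$$
\Pr(E_{s+1}>v\mid\text{past})\le Ce^{-v}.
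$$
Thus $E_{s+1}$ is finite almost surely, and $\mathrm E(e^{E_{s+1}/2}\mid\text{past})\le C$. Markov's inequality gives $\sum_{i<s\le j}E_s\le C(j-i+\ell)$, again with failure probability at most $e^{-10\ell}$. We may take a union bound because $dT^2\le e^\ell$.

Under the hypotheses of (b), the variables $Y_s=\log_+(1/\chi_s)$ satisfy $Y_0\le\ell$ and $Y_{s+1}\le Y_s/2+E_{s+1}$. It follows that $Y_s\le C\ell$ and
$$
\sum_{s=i}^{j-1}Y_s\le2Y_i+2\sum_{i<s<j}E_s\le C(j-i).
$$
Apply Jensen's inequality to $e^{-Y_s}=\min(\chi_s,1)$. ∎

To handle the moving average, define for any sequence $f_s$
$$
V_s(f)=\frac1m\sum_{j=1}^m(f_s+\dots+f_{s-j+1}).
$$
Then
$$
V_{s+1}(f)-V_s(f)=f_{s+1}-\frac1m\sum_{j=0}^{m-1}f_{s-j}.\tag{B.6}
$$

**Lemma 3.** *Work on the event of Lemma 2, with $\eta\le c\delta$ and $F(\bar\theta^0)\le F(0)-2\kappa$. Let $m<i<j\le T$, and suppose $\bar\theta^s\in\mathcal S$ for all $s<j$. Suppose also that, for a fixed $k$ and a fixed sign,*
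$$
\pm g_k(\hat\theta^{s+1})\ge\rho'(|\bar\theta_k^s|)+3\delta\qquad(i\le s<j).
$$
*Then $j-i\le C_\delta m^2\ell$.*

*Proof.* By symmetry, take the positive sign. Lemma 1(c) gives
$$
\theta_{s+1}=a_sw_s+\sqrt{w_s}\,\zeta_{s+1},\qquad\rho'(|x_s|)+2\delta\le a_s\le C.
$$
Put $i'=i+m$. For $i'\le s\le j$, apply Lemma 2(a) to each partial sum in $V_s(\theta)$. This gives
$$
-B_\delta\le V_s(\theta)\le C\tau[s-m,s)+B_\delta.
$$
Since $x_s\le w_s\rho'(|x_s|)$, identity (B.6) also gives $V_s(\theta)-V_{i'}(\theta)\ge\delta\tau[i',s)-B_\delta$. Therefore
$$
C\tau[s-m,s)\ge\delta\tau[i',s)-3B_\delta.
$$
By Lemma 2(b), $\tau[i',s)\ge6B_\delta/\delta$ after at most $C_\delta m^2\ell$ steps. From then on,
$$
\tau[i',s)\ge(1+c\delta)\,\tau[i',s-m).
$$
The left side lies between $1/N$ and $CT$, and $NT\le e^\ell$. This growth can therefore continue for at most $C_\delta m\ell$ further steps. ∎

### B.3 Completion of the proof

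Assume $\varepsilon\le\kappa$, and work on the event of Lemma 2. We choose constants in the following order: $\delta$ small, $C_2$ large, $C_1$ large, and $C_\varepsilon$ large. Set
$$
T_2=2\lceil C_2m^2\ell\rceil,\qquad T_1=\lceil C_1m\ell\rceil T_2.
$$
The condition on $N$ makes $T_1\eta^2$ as small as required.

**Claim.** *Suppose $i>m$, $i+T_1\le T$, and all estimates up to time $i+T_1$ lie in $\mathcal S$. Then $(i,i+T_1]$ contains $m$ consecutive times at which $\Delta(\hat\theta^s)\le\varepsilon/2$.*

Let $h_s=\hat\theta^{s+1}-\bar\theta^s$. Apply (B.6) to $F(\hat\theta^s)$, using convexity of $F$ and Lemma 1(a). We obtain
$$
\sum_{s=i}^{i+T_1-1}\|h_s\|_1^2\le Cm+CT_1\eta^2\le Cm.
$$
Hence some block of length $T_2$ has $\sum\|h_s\|_1^2\le C/(C_1\ell)$.

On this block, view
$$
\hat\theta^{s+1}=\frac1m\sum_{j=0}^{m-1}\hat\theta^{s-j}+h_s
$$
as a linear recursion with inputs $h_s$. A unit input changes any later moving average by at most $m^{-1}(1+1/m)^{m-1}\le3/m$.

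Without inputs, each of the next $m$ terms is a convex combination of the current $m$ terms, with weight at least $1/m$ on the newest. The diameter of the window therefore contracts by a factor $1-1/m$ every $m$ steps.

Consequently, on the second half of the block, all the vectors $\bar\theta^s$ and $\hat\theta^{s+1}$ lie in a set whose $\ell_1$ diameter is at most
$$
Ce^{-\ell}+\frac6m\sum\|h_s\|_1+2\max\|h_s\|_1\le Ce^{-\ell}+C\sqrt{C_2/C_1}=:\delta'.
$$
Make $\delta'\le\delta$ so small that the oscillations of each $g_k$ and each $\rho'(|\theta_k|)$ on this set are at most $\delta/2$.

Let $x$ be one of these moving averages. Under the first alternative in (S), we must have
$$
|g_k(x)|\le\rho'(|x_k|)+4\delta\qquad\text{for every }k.
$$
Otherwise the hypothesis of Lemma 3 would hold for $T_2/2$ steps, which is impossible for large $C_2$. Lemma 1(b), with $v$ a minimizer of $F$, now gives $\Delta(x)\le C\delta$. Under the second alternative in (S), the same bound follows by taking $v=0$.

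Since $F$ is Lipschitz on $\mathcal S$, the last $m$ estimates of the block also have $\Delta\le C\delta\le\varepsilon/2$. This proves the claim.

We finish by induction on $t$. By Lemma 1(a) and convexity, the largest value of $F$ in the window increases by at most $C\eta^2$ per iteration while the estimates remain in $\mathcal S$. Thus they remain in $\mathcal S$ through time $T_1+m+1$.

For later $t$, apply the claim with $i=t-1-T_1$. Every estimate in the window at time $t$ then satisfies
$$
\Delta\le\varepsilon/2+C(T_1+1)\eta^2\le\varepsilon.
$$
Hence $\hat\theta^t\in\mathcal S$ and $\Delta(\bar\theta^t)\le\varepsilon$, which completes the induction. The failure probability is at most $e^{-2\ell}$.

For the last assertion, take $T=t(N)$ and $\ell=O(\log N)$. The failure probabilities are summable in $N$. The Borel–Cantelli lemma and coercivity of $F$ finish the proof. ∎

## C Proof of Theorem 2

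### C.1 A second-order expansion

**Lemma 4.** *For $x\in\mathcal S$, set*
$$
\mathcal H=I+D^{1/2}\nabla_\theta^2L(0,\Psi(x))D^{1/2},\qquad\xi(x)=-D^{1/2}\mathcal H^{-1}(W-I)u^\circ.
$$
*Then $\hat\theta=\Psi(x)+\xi(x)+\mathcal R$, where $\mathrm E(\|\mathcal R\|^2\mathbf 1_{\mathcal G})\le Cd^2/N^2$. Each coordinate of $\xi(x)$ has mean zero and fourth moment at most $C/N^2$.*

*Proof.* Let $\hat\eta=N^{-1/2}+\sup_{\mathcal B}\|\nabla^2G-I\|$. On $\mathcal G$, we have $|b''(s_i)-1|\le C\|\tilde z_i\|/\sqrt N$. Using $\|\tilde z_i\|\le3\sqrt d+(\|z_i\|-2\sqrt d)_+$, we get
$$
\hat\eta\le\|\tilde W-I\|+C\sqrt{d/N}+CN^{-3/2}\sum_i(\|z_i\|-2\sqrt d)_+\|\tilde z_i\|^2.
$$
By the Gaussian bounds in Appendix A, each summand has bounded $L^4$ norm, and $\mathrm E(\hat\eta^4\mathbf 1_{\mathcal G})\le Cd^2/N^2$.

The proof of Lemma 1(a) gives $\|\tilde u-(0,u^\circ)\|\le C\hat\eta$. In particular, $\sqrt\lambda u_0=O(\hat\eta^2)$. Expanding $\nabla_uQ(\tilde u)=0$ around $(0,u^\circ)$ yields
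$$
\mathcal H(u-u^\circ)=-\{\nabla_uG(0,u^\circ)-u^\circ\}+O(\hat\eta^2).
$$
Taylor's theorem for $b'$ gives, on $\mathcal G$,
$$
\nabla_uG(0,u^\circ)-Wu^\circ=\frac{b'''(0)\sqrt\Lambda}{2N^{3/2}}\sum_iz_i(z_i^Tu^\circ)^2+O\Big(N^{-2}\sum_i\|z_i\||z_i^Tu^\circ|^3\Big).
$$
The first sum has independent centered terms. Both terms on the right therefore have $L^2$ norm at most $C\sqrt d/N$. Since $\mathcal H\succeq I$, the remainder bound follows.

Finally, each coordinate of $\xi(x)$ is an average of $N$ independent centered variables with bounded fourth moments. ∎

### C.2 Localization

Write $h=x-\theta^*$, and recall that $|S|\le C$. If $S^c$ is nonempty, then $\rho'(0)=1$ and $w(s)\le s$. Below, $q<1$ is a constant that may be increased finitely many times.

For small $\|h\|_1$, Taylor's theorem and (N) give
$$
c(\|h_S\|^2+\|h_{S^c}\|_1)\le\Delta(x)\le C(\|h_S\|^2+\|h_{S^c}\|_1).\tag{C.1}
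$$

The vector $\psi=\Psi(x)$ solves $\psi=Dg(\psi)$. Hence $\|\psi_{S^c}\|_1\le C\|h_{S^c}\|_1$ and
$$
D_S^{-1}\psi_S-g_S(\psi_S,0)=O(\|h_{S^c}\|_1).
$$
The left side is strongly monotone as a function of $\psi_S$, and its value at $\theta_S^*$ is $O(\|h_S\|)$. Thus $\|\psi-\theta^*\|_1\le C\|h\|_1$.

Expand the same equation using $sw'(s)/w(s)^2=1/w(s)-\rho''(s)$. This gives
$$
\Psi_S(x)-\theta_S^*=Jh_S+O(\|h_S\|^2+\|h_{S^c}\|_1),\qquad|\Psi_k(x)|\le q\,w(|x_k|)\quad(k\notin S).\tag{C.2}
$$
Because $w'\ge0$, we have $\kappa I\preceq\nabla^2_{SS}F\preceq K\preceq CI$. Thus $J$ is a strict contraction in the norm $\|v\|_K=(v^TKv)^{1/2}$.

Put $\|h\|_*=\|h_S\|_K+C_3\|h_{S^c}\|_1$. Choose $C_3$ large and then $r_1$ small. On the set $\mathcal U=\{x:\|x-\theta^*\|_*\le r_1\}\subset\mathcal S$,
$$
\|\Psi(x)-\theta^*\|_*\le q\|x-\theta^*\|_*.
$$
Let $r_2=(1+q)r_1/2$. By Lemma 1(a), a step from $\mathcal U$ lands within distance $r_2$ of $\theta^*$ on $\mathcal G$. By (C.1) and convexity, every point with sufficiently small $\Delta$ also lies within distance $r_2$.

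We next show that, with probability at least $1-e^{-\ell}$, the conclusions of Lemma 2 hold, all moving averages lie in $\mathcal S$, and
$$
\bar\theta^s\in\mathcal U\qquad\text{for }t_0:=\lceil Cm\ell^6\rceil\le s\le T.\tag{C.3}
$$
Let $C_4$ be a large constant. If $m\le C_4\ell^2$, this follows from Theorem 1 and its proof.

If $m>C_4\ell^2$, note that the first $m$ iterations involve no averaging. Apply Theorem 1 to them with window width one. All these estimates lie in $\mathcal S$, and all but the first $C\ell^2$ lie within distance $r_2$ of $\theta^*$. The exceptional estimates add at most $C/C_4\le r_1-r_2$ to the distance of any moving average. Induction now gives $\bar\theta^s\in\mathcal U$ for all $m\le s\le T$.

For the moment calculations, modify the chain from time $t_0$ onward. If $\bar\theta^s\notin\mathcal U$, generate the next estimate from $x=\theta^*$. If $\mathcal G$ fails, use $\Psi(x)$ as the next estimate. The modified chain agrees with PANDA with probability at least $1-e^{-\ell}$, and its moving averages are bounded from time $t_0+m$.

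Lemma 4 holds for the coordinates in $S$ without the indicator, because $\Pr(\mathcal G^c)\le e^{-10\ell}$. For $k\notin S$, Lemma 1(c) gives
$$
\hat\theta_k^{s+1}=a_sw_s+\sqrt{w_s}\,\zeta_{s+1},\qquad|a_s|\le q,\qquad w_s\le|\bar\theta_k^s|,\tag{C.4}
$$
where $w_s$ is the weight actually used.

### C.3 Proof of part 1

*Upper bound.* For $k\notin S$, let $\alpha_s$ be the $L^2$ norm of $\bar\theta_k^s$ in the modified chain, and let $\alpha_s^*=\max_{1\le j\le m}\alpha_{s-j}$. Average (C.4) and use orthogonality of martingale differences:
$$
\alpha_s\le q\alpha_s^*+C\sqrt{\frac{\alpha_s^*}{mN}}\le\frac{1+q}2\alpha_s^*+\frac C{mN}.
$$
After $Cm\ell$ iterations, $\alpha_s\le C/(mN)$.

Let $\beta_s$ be the $L^2$ norm of $\|\bar\theta_S^s-\theta_S^*\|_K$. Equation (C.2) and Lemma 4 similarly give
$$
\beta_s\le q\max_{1\le j\le m}\beta_{s-j}+C\Big(\frac d{mN}+\frac1{\sqrt{mN}}+\frac dN\Big).
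$$
After another $Cm\ell$ iterations, $\beta_s^2\le C\{1/(mN)+d^2/N^2\}$.

The upper bound in (C.1) holds everywhere for $\Delta\wedge1$. Passing back to PANDA costs at most $e^{-\ell}\le1/(mN)$. This proves the upper bound.

*Lower bound.* Since $S\ne\emptyset$, the first alternative in (S) holds. If $m\le\ell$, Lemma 2(b), (C.1) and (C.3) give $R_t\ge c(d-|S|)\epsilon_0$, as required.

Suppose $m>\ell$. Take two copies of the modified chain that agree through time $t-m$ and use independent noise afterwards. Fix $k\notin S$, and denote their $k$th moving averages by $x_s$ and $x_s'$. Put
$$
\varrho_s=x_s-x_s',\qquad v_s=|x_s|+|x'_s|,\qquad I_s=\varrho_{s+1}-\varrho_s.
$$
For $t-m\le s<t$, the estimates leaving the two windows coincide. Thus $I_s$ is $1/m$ times the difference of the new estimates. By (C.4), $|\mathrm E(I_s\mid\text{past})|\le v_s/m$.

When both copies are in $\mathcal U$, apply Lemma 1(d) to the copy whose $k$th coordinate is larger in magnitude. It shows that $|I_s|\ge c\sqrt{\epsilon_0v_s}$ with conditional probability at least $1/2$.

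Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(z)=1/(|z|+\epsilon_0)$. On the bounded range in question, $|\Phi'|\le C\ell$. Also,
$$
\Phi(\varrho_{s+1})-\Phi(\varrho_s)-\Phi'(\varrho_s)I_s\ge\frac{I_s^2}{2(v_s+|I_s|+\epsilon_0)}.
$$
The right side is nonnegative and increasing in $|I_s|$. When both copies are in $\mathcal U$, its conditional mean is at least $c\min(v_s,\epsilon_0)$.

With probability at least $1/2$, both copies satisfy (C.3) and Lemma 2(b). Summing over $s$ and taking expectations therefore gives
$$
cm\epsilon_0\le C\ell\Big(\mathrm E|x_t|+\frac1m\sum_{s=t-m}^{t-1}\mathrm E|x_s|\Big).
$$
Sum over $k\notin S$ and use (C.1):
$$
c(d-|S|)/(mN)\le C\ell(R_t+e^{-\ell}).
$$
If $d>|S|$, the last term can be absorbed, since $\ell e^{-\ell}\le\ell e^{-\ell/2}/(mN)$. If $d=|S|$, there is nothing to prove.

### C.4 Proof of part 2

Take $T=t$ and $\ell=O(\log N)$. The assertion about $S^c$ follows from the bound on $\alpha_s$.

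Put $U_s=\sqrt N(\hat\theta_S^s-\theta_S^*)$. Lemma 4, (C.2) and the moment bounds give
$$
U_{s+1}=J\,\frac1m\sum_{j=0}^{m-1}U_{s-j}+\sqrt N\,\xi_S^{s+1}(\theta^*)+o_{L^1}(1),\tag{C.5}
$$
uniformly after the initial $Cm\ell^6$ iterations. Here we used continuity in $x$ of the bounded coefficients of $\xi(x)$. Replacing an average outside $\mathcal U$ by $\theta^*$ changes it by at most $C\|\bar\theta^s-\theta^*\|^2$, which is also negligible.

The driving terms in (C.5) are independent and identically distributed across iterations. At $\theta^*$,
$$
\xi_S=-K^{-1}D_S^{-1/2}(W_{SS}-I)D_S^{1/2}g_S.
$$
Since $\operatorname{Cov}\{(W-I)u\}=(\|u\|^2I+uu^T)/N$, the ordinary central limit theorem gives $\sqrt N\xi_S\Rightarrow N(0,\Gamma)$.

Fix $j$, restart (C.5) from a zero window at time $t-jm$, and omit its error term. Contractivity of $J$ shows that the final moving average changes by at most $Cq^j+o(1)$ in $L^1$. Let $N\to\infty$ and then $j\to\infty$. The limit is the moving average of the stationary Gaussian solution of the linear recursion. Its transfer function is $\phi(I-\phi J)^{-1}$, up to a time shift, which gives $\Sigma_m$.

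### C.5 Proof of part 3

Work on (C.3), where the modification has no effect, and use Lemma 2 with $\delta=(1-q)/2$. The assertion for $S$ follows by taking $r_1$ small.

For $k\notin S$, use the notation of Appendix B.2. Averaging (C.4) gives
$$
|x_s|\le(q+\delta)\max_{1\le j\le m}|x_{s-j}|+B_\delta/m.
$$
After $Cm\ell$ iterations, $|x_s|\le C\ell/(mN)$. After $m$ more, Lemma 2(a) gives $|V_s(\theta)|\le C\ell/N$.

Suppose $x_s\ge0$ throughout a later interval $[i,j)$. Since $x_s\ge w_s$, equations (B.6) and (C.4) imply
$$
V_j(\theta)-V_i(\theta)\le-\delta\tau[i,j)+B_\delta.
$$
Hence $\tau[i,j)\le C\ell/N$. If $S\ne\emptyset$, Lemma 2(b) gives $j-i\le Cm^2\ell$. The same argument applies when $x_s\le0$ throughout the interval. ∎

## D Proof of Theorem 3

For a Gaussian node, $Q$ and $Q^\circ$ are quadratic. Put $f(\theta)=y^TX\theta/\Lambda$. Since $y$ is centered, the normal equations give
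$$
\min Q=F(0)-\tfrac12f(\hat\theta),\qquad\min Q^\circ=F(0)-\tfrac12f(\Psi(x)).
$$
Thus $f(\hat\theta)$, $f(\Psi(x))$ and $\|u^\circ\|^2$ all lie in $[0,2F(0)]$, for every $x$. Moreover,
$$
f(\hat\theta)-f(\Psi(x))=-u^{\circ T}(W-I)u^\circ+B,\qquad B=2\{Q(0,u^\circ)-\min Q\}\ge0.\tag{D.1}
$$

We first bound $\mathrm EB$ from below. Let
$$
v=\nabla_uQ(0,u^\circ)=(W-I)u^\circ,\qquad H=D^{1/2}X^TXD^{1/2}/\Lambda,\qquad a=(d+1)/N.
$$
For $z\sim N(0,I_d)$, we have $\mathrm E(zz^T)^2=(d+2)I$ and $\mathrm E(zz^T)^3=(d+2)(d+4)I$. Hence
$$
\mathrm E(W-I)^2=aI,\qquad\mathrm E(W-I)^3=\frac{d^2+3d+4}{N^2}I\preceq2a^2I.
$$
Evaluating $Q$ at $(0,u^\circ-\mu v)$ gives $B\ge2\mu\|v\|^2-\mu^2v^T(H+W)v$. With $\mu=(1+\|H\|+2a)^{-1}$, we obtain
$$
\mathrm EB\ge\frac{a\|u^\circ\|^2}{1+\|H\|+2a}.
$$
If $\Delta(x)\le\kappa$, then (B.3) applies and $\|H\|\le\operatorname{tr}H\le C$. In that case,
$$
\|u^\circ\|\ge c,\qquad\mathrm EB\ge c\min(1,d/N).\tag{D.2}
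$$

Let $R$ be the maximum in the theorem. If $R\ge\kappa/2$, the result is immediate. Otherwise, each $\bar\theta^s$ with $t-m\le s<t$ has $\Delta\le\kappa$ with probability at least $1/2$. Define
$$
Y=f(\bar\theta^t)-\frac1m\sum_{s=t-m}^{t-1}f(\Psi(\bar\theta^s)).
$$
For any minimizer $\theta^*$, we have $\Delta(\theta)\ge\|X(\theta-\theta^*)\|^2/(2\Lambda)$. Also, $\Delta(\Psi(x))\le\Delta(x)$, and the values of $f$ appearing in $Y$ are bounded. Subtracting $f(\theta^*)$ from each of them gives
$$
\mathrm E|Y|\le C\sqrt R.\tag{D.3}
$$

By (D.1), $Y=\bar M+\bar B$, where $\bar B\ge0$ and
$$
\bar M=\frac1m\sum_{s=t-m}^{t-1}\|u_s^\circ\|^2\big(1-\chi^2_{N,s}/N\big).
$$
Here $u_s^\circ$ corresponds to $\bar\theta^s$, and $\chi^2_{N,s}$ is a chi-squared variable with $N$ degrees of freedom, independent of the past. Since $\mathrm E\bar M=0$, equation (D.2) gives
$$
\mathrm E|Y|\ge\mathrm E\bar B\ge c\min(1,d/N).
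$$

Orthogonality and (D.2) also give $\mathrm E\bar M^2\ge c/(mN)$. Burkholder's inequality gives $\mathrm E\bar M^4\le C/(mN)^2$. Since $Y\ge\bar M$, Hölder's inequality yields
$$
\mathrm E|Y|\ge\mathrm E\bar M_+=\tfrac12\mathrm E|\bar M|\ge\frac{(\mathrm E\bar M^2)^{3/2}}{2(\mathrm E\bar M^4)^{1/2}}\ge\frac c{\sqrt{mN}}.
$$
Combining these two lower bounds with (D.3) proves the theorem. ∎

## References

Daubechies, I., DeVore, R., Fornasier, M. and Güntürk, C. S. (2010). Iteratively reweighted least squares minimization for sparse recovery. *Communications on Pure and Applied Mathematics*, 63, 1–38.

Dereziński, M., Liao, Z., Dobriban, E. and Mahoney, M. W. (2021). Sparse sketches with small inversion bias. *Conference on Learning Theory*. arXiv:2011.10695.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences*, 110, 14557–14562.

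Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, 96, 1348–1360.

Fort, G. and Moulines, E. (2003). Convergence of the Monte Carlo expectation maximization for curved exponential families. *Annals of Statistics*, 31, 1220–1259.

Hunter, D. R. and Li, R. (2005). Variable selection using MM algorithms. *Annals of Statistics*, 33, 1617–1642.

Kümmerle, C., Mayrink Verdun, C. and Stöger, D. (2021). Iteratively reweighted least squares for basis pursuit with global linear convergence rate. *Advances in Neural Information Processing Systems*. arXiv:2012.12250.

LeJeune, D., Javadi, H. and Baraniuk, R. G. (2021). The flip side of the reweighted coin: duality of adaptive dropout and regularization. *Advances in Neural Information Processing Systems*. arXiv:2106.07769.

Li, Y. and Liu, F. (2022). Adaptive noisy data augmentation for regularized estimation and inference in generalized linear models. arXiv:2204.08574.

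Li, Y., Liu, X. and Liu, F. (2018). AdaPtive noisy data augmentation for regularized estimation of undirected graphical models. arXiv:1810.04851.

Mairal, J. (2013). Stochastic majorization-minimization algorithms for large-scale optimization. *Advances in Neural Information Processing Systems*.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability*, 18, 698–712.

Rajaratnam, B., Roberts, S., Sparks, D. and Dalal, O. (2016). Lasso regression: estimation and shrinkage via the limit of Gibbs sampling. *Journal of the Royal Statistical Society, Series B*, 78, 153–174.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, S., Gittens, A. and Mahoney, M. W. (2018). Sketched ridge regression: optimization perspective, statistical perspective, and model averaging. *Journal of Machine Learning Research*, 18. arXiv:1702.04837.
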